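\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathbb K}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Poisson fluctuations of the bulk moduli]{Poisson fluctuations of the bulk moduli for matrices with i.i.d.\ subgaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

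\begin{abstract}
Consider an $n\times n$ matrix of independent copies of a centered subgaussian variable $\xi$ of variance one, which is either real or satisfies $\E\xi^2=0$. Random signs are allowed. We prove that near any radius between $n^\delta$ and $(1-\delta)\sqrt n$ the rescaled moduli of the eigenvalues converge to a Poisson process, conjugate pairs being counted once in the real case. The unfolded gaps between moduli are asymptotically exponential, and white noise appears in annuli whose area diverges and is $n^{o(1)}$. The source of these results is a local limit theorem, valid at every polynomially small scale, for eigenvalues near well separated bulk points, taken away from the real axis in the real case.
\end{abstract}

\maketitle

\section{Formulation of the main results}

Theorems~\ref{T:Poisson}--\ref{T:white} show that the Poisson behaviour of the moduli of the Ginibre ensemble persists in the bulk spectrum of matrices with independent, identically distributed subgaussian entries. They rest on Theorem~\ref{T:local}, which computes the probability of finding eigenvalues in sets far smaller than the distance between neighbouring eigenvalues. The entries need not have a density.

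We first fix the model, then recall what is known about moduli, and then give the statements.

\subsection{Matrices with independent entries}
Let $\xi$ be a random variable with $\E\xi=0$, $\E|\xi|^2=1$ and $\E e^{c|\xi|^2}<\infty$ for some $c>0$. We always assume that one of the following holds:
\begin{itemize}
\item (real case) $\xi$ is real, and we put $\beta=1$, $\K=\mathbb R$;
\item (complex case) $\E\xi^2=0$, and we put $\beta=2$, $\K=\mathbb C$.
\end{itemize}
Let $X$ be the $n\times n$ matrix of independent copies of $\xi$, without normalization. By the circular law \cite{TVc}, its eigenvalues fill the disc of radius $\sqrt n$ with density $1/\pi$.

\begin{definition}[Eigenvalue process]
$\mathscr E_n$ is the multiset of eigenvalues of $X$ in the complex case, and of those with $\Im\lambda\ge0$ in the real case.
\end{definition}

\subsection{The process of moduli}
For complex Gaussian $\xi$, the set of moduli has the law of a family of independent variables, by Kostlan's theorem \cite{Ko}. Bufetov, Garc\'ia-Zelada and Lin \cite{BGL} studied the points $a_R(|z|-R)$, $R\to\infty$, where $z$ runs over the infinite Ginibre ensemble. They found a Poisson limit for $a_R=R$, white noise for $1\ll a_R\ll R$, and a correlated Gaussian field for $a_R=1$.

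For other entries Kostlan's theorem is not available. Local statistics in the bulk are universal, by work of Tao and Vu \cite{TVu} under moment matching, and of Maltsev and Osman \cite{MO}, Osman \cite{Os1,Os2}, and Dubova and Yang \cite{DY} without it. These results concern the scale of the eigenvalue spacing, which is of order one here. For counts in larger domains, see \cite{CEK,PL}. The largest moduli were treated, in the complex case, by Cipolloni, Erd\H os and Xu \cite{CEX1}.

Consecutive moduli in the bulk lie beyond these results. They are seen in an annulus of width $n^{-1/2}$ and length $\sqrt n$, so one needs both a resolution far below the spacing and the joint behaviour at distant points. To our knowledge, a Poisson limit for them was known only for Gaussian entries. For Kac polynomials the corresponding problem was solved by Michelen and Sahasrabudhe \cite{MS} in the Gaussian case, and by Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} for subgaussian coefficients.

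\subsection{Main results}
Fix $\delta\in(0,1/2)$. Let $\mathcal P_\beta$ be the Poisson process on $\mathbb R$ of intensity $\beta$.

\subsubsection{Poisson limit}

\begin{theorem}\label{T:Poisson}
If $n^\delta\le R_n\le(1-\delta)\sqrt n$, then
\[
\big\{R_n(|\lambda|-R_n):\lambda\in\mathscr E_n\big\}\xrightarrow[n\to\infty]{\mathrm{law}}\mathcal P_\beta .
\]
For finitely many such sequences of radii, at mutual distance at least $n^\delta$, the convergence is joint and the limits are independent.
\end{theorem}

\begin{theorem}\label{T:gaps}
Let $x_1\le x_2\le\cdots$ be the numbers $\beta|\lambda|^2/2$, $\lambda\in\mathscr E_n$. For every $s>0$,
\[
\frac{\#\{i:x_{i+1}-x_i>s\}}{\#\mathscr E_n}\xrightarrow[n\to\infty]{\PP}e^{-s}.
\]
\end{theorem}

\subsubsection{White noise limit}

\begin{theorem}\label{T:white}
Let $n^\delta\le R_n\le(1-\delta)\sqrt n$, and suppose that $R_n/a_n\to\infty$ and $R_n/a_n=n^{o(1)}$. For every compactly supported $f:\mathbb R\to\mathbb R$ of bounded variation,
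\[
\sqrt{\frac{a_n}{R_n}}\sum_{\lambda\in\mathscr E_n}f\big(a_n(|\lambda|-R_n)\big)-\beta\sqrt{\frac{R_n}{a_n}}\int_{\mathbb R} f
\xrightarrow[n\to\infty]{\mathrm{law}}\mathcal N\Big(0,\beta\int_{\mathbb R} f^2\Big).
\]
\end{theorem}

\subsubsection{A local limit theorem}
Let $\mathsf S=[-\frac12,\frac12)^2\subset\mathbb C$.

\begin{theorem}\label{T:local}
There is $c=c(\delta,\xi)>0$ with the following property. Fix $p\ge1$ and $A>0$. Let $w_1,\dots,w_p$ satisfy $|w_i|\le(1-\delta)\sqrt n$ and $|w_i-w_j|\ge n^\delta$ for $i\ne j$. In the real case assume also that $\Im w_i\ge n^\delta$. Then, uniformly in these points and in $n^{-A}\le\eps\le n^{-\delta}$,
\[
\PP\big(\text{each square }w_i+\eps\mathsf S\text{ contains an eigenvalue of }X\big)=\big(1+O(n^{-c})\big)\Big(\frac{\eps^2}{\pi}\Big)^p .
\]
\end{theorem}

\begin{remark}
We do not treat the edge of the spectrum, radii $n^{o(1)}$, or Gaussian limits in annuli containing polynomially many eigenvalues. Some lower bound on $\eps$ is necessary in Theorem~\ref{T:local}, since a sign matrix has finitely many possible spectra. A result of the same nature for the least singular value is due to Sah, Sahasrabudhe and Sawhney \cite{SSS}.
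\end{remark}

\begin{remark}
We condition on all but $m=n^{\alpha}$ rows. The eigenvalues become the zeros of an $m\times m$ determinant, whose coefficients are controlled in Section~\ref{S:rows} by exposing the rows one at a time. Section~\ref{S:LLT} replaces the last rows by Gaussian ones, with a small \emph{relative} error even for rare events. Section~\ref{S:Gauss} rotates the Gaussian rows so that a few of them have almost no mean, after which the probability can be computed.

Several ideas are borrowed. A central limit theorem for a few rows is used in \cite{TVs}. Section~\ref{S:rows} is a row-by-row variant of the method of characteristics, see \cite{SW,CES}, and the quantity $\kappa$ below extends the density parameter of \cite{MO}. Proposition~\ref{P:kernels} is in the spirit of the delocalization and overlap bounds of \cite{RV2,CES,CEX2}. Lemma~\ref{L:arith} adapts the least common denominator argument of \cite{RV1}. The passage from a local limit theorem to Poisson moduli follows the pattern of \cite{CNYZ}.
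\end{remark}

\subsection*{Notation}
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in the parameters. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $s_1\le s_2\le\cdots$ for singular values. Constants $C,c>0$ change from line to line. Exponents written $m^{\pm C}$, and the exponent $c$ in \eqref{E:overlap}, depend only on $\delta$ and $\xi$. In Sections~\ref{S:rows}--\ref{S:Gauss}, $m$ is an integer lying between a fixed positive power of $n$ and $n^{1/10}$, and $J$ is the projection onto the first $n-m$ coordinates.

\section{Exposing the rows}\label{S:rows}

\subsection{States}
Let $M$ be an $n\times n$ matrix and $\Pi$ an orthogonal projection of rank $N$ such that $(I-\Pi)M$ has rank $n-N$. The range of $\Pi$ will represent the rows whose noise has not yet been added. Let the columns of $U$ be an orthonormal basis of $\ker(I-\Pi)M$, and let $D=MU$. For $t>0$ put
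\begin{equation}\label{E:R}
\mathcal R=\begin{pmatrix}\Pi&M\\M^*&-t\end{pmatrix}^{-1}=\begin{pmatrix}H&F\\F^*&-G\end{pmatrix}.
\end{equation}
Then $H=(\Pi+MM^*/t)^{-1}$ and $G=U(t+D^*D)^{-1}U^*$. We call $(M,\Pi)$ a \emph{state} if $\tr G=1$ for some $t>0$. This $t$ is unique and is the one we always use. From \eqref{E:R},
\begin{equation}\label{E:id}
\Pi F=MG,\qquad HM=tF,\qquad F^*M=I-tG,\qquad MGM^*=\Pi-\Pi H\Pi .
\end{equation}
Let $\bb=\binom{H}{F^*}$ and $\ba=\binom{F}{-G}$ be the block columns of $\mathcal R$, and let $\Sigma=\operatorname{diag}(\Pi,t)$. The anticommutator of $\mathcal R^{-1}$ with $\operatorname{diag}(I,-I)$ is $2\Sigma$, so
\begin{equation}\label{E:Ward}
\ba^*\Sigma\ba=G,\qquad\bb^*\Sigma\bb=H,\qquad\bb^*\Sigma\ba=0 .
\end{equation}
We shall freely use the consequences
\[
\Pi H\Pi\le I,\quad tG\le I,\quad tFF^*\le H,\quad t=\tr\Pi H\le N,\quad N^{-1}\le\tr G^2\le t^{-1}.
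\]
Define
\[
\kappa=\tr GH+\frac{|\tr GF|^2}{\tr G^2}.
\]
The last identity in \eqref{E:Ward} reads $tFG=H\Pi MG$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{E:GF}
|\tr GF|^2\le(N-t)\,t^{-2}\tr GH .
\end{equation}

To interpret $\tr GH$, let $U(\zeta)$ be the basis of $\ker(I-\Pi)(M-\zeta)$ normalized by $U^*U(\zeta)=I$. It is holomorphic near $0$. Let $\dot U$ and $\dot D=M\dot U-U$ be the derivatives at $0$ of $U(\zeta)$ and $(M-\zeta)U(\zeta)$. The number $y^*Hy$ is the minimum of $t|u|^2+|y-Mu|^2$ under the constraint $(I-\Pi)(y-Mu)=0$. For $y=Uq$ the constraint says $u=\dot Uq+Uq'$. Minimizing over $q'$, we get
\begin{equation}\label{E:geom}
U^*HU=t\,\dot U^*\dot U+\dot D^*(I+DD^*/t)^{-1}\dot D .
\end{equation}

\subsection{Calculation for one row}
Consider a state of rank $N>m$ with $t\ge cN$, and put
\[
r=N-m,\qquad\psi=m^{-2/5}.
\]
Choose $e$ uniformly among $r$ given orthonormal vectors in the range of $\Pi$, and let $h=e^*He\in[0,1]$. Let $x$ be an independent vector whose coordinates are independent, centered, of variance one and uniformly subgaussian. A \emph{step} replaces the state by $(M+ex^*,\Pi-ee^*)$. Objects after the step carry a superscript $+$. For any matrix $Q$ independent of $x$, the moment bound \cite[Lemma B.26]{BS} gives, w.o.p.,
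\begin{equation}\label{E:conc}
|x^*Qx-\tr Q|\le m^{1/10}\|Q\|_2,\qquad|Qx|\le m^{1/10}\|Q\|_2 .
\end{equation}
Note that $m^{1/10}N^{-1/2}\le\psi$.

\begin{lemma}\label{L:step}
W.o.p.\ the new pair is a state, and $\mathcal R^+=\mathcal R-\mathcal RT\mathcal R$ with $T=W\mathsf TW^*$, where $\mathsf T$ is Hermitian and
\[
W=\begin{pmatrix}e&0&0\\0&x&I\end{pmatrix},\qquad\|\mathsf T-\mathsf T_0\|\le C\psi,\qquad\mathsf T_0=\begin{pmatrix}0&1&0\\1&-h&0\\0&0&hI\end{pmatrix}.
\]
Moreover $\|W^*\ba\|_2\le CN^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:step}]
Write $W=(W_1,\iota)$, where $W_1$ has two columns. If $t$ is kept fixed, $\mathcal R^{-1}$ increases by $W_1\left(\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right)W_1^*$. By Woodbury's formula its new inverse is $\mathcal R_1=\mathcal R-\mathcal RW_1\mathsf T_1W_1^*\mathcal R$, where
\[
\mathsf T_1=\begin{pmatrix}h&1+e^*Fx\\1+x^*F^*e&1-x^*Gx\end{pmatrix}^{-1}=\begin{pmatrix}0&1\\1&-h\end{pmatrix}+O(\psi).
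\]
Here we used \eqref{E:conc} and $|F^*e|^2,\|G\|_2^2\le1/t$. The existence of $\mathcal R_1$ is the rank condition for the new pair. Again by \eqref{E:conc},
\[
|Gx|^2=\tr G^2+O(\psi/N),\qquad e^*FGx=O(\psi/N).
\]
This gives the bound on $W^*\ba$. It also shows that $G_1=G+\ba^*W_1\mathsf T_1W_1^*\ba$ has trace $1-h\tr G^2+O(\psi/N)$. Since $G_1-G$ has rank at most two and $0\le G_1\le1/t$, we have $\tr G_1^2=\tr G^2+O(N^{-2})$.

Replacing $t$ by $t-\theta$, with $|\theta|\le2$, replaces $G_1$ by $G_1(I-\theta G_1)^{-1}$, whose trace is
\[
1+(\theta-h)\tr G^2+O(\psi/N).
\]
As $\tr G^2\ge1/N$, this equals $1$ for some $\theta=h+O(\psi)$. A second use of Woodbury's formula gives the lemma, with
\[
T=W_1\mathsf T_1W_1^*+\iota_1\,\theta(I-\theta G_1)^{-1}\iota_1^*,\qquad\iota_1=\iota-W_1\mathsf T_1W_1^*\ba.\qedhere
\]
\end{proof}

Variables attached to a step are set to zero if one of the bounds \eqref{E:conc} used to estimate them fails. We call such a variable $\Delta$ \emph{negligible} if, conditionally on the past,
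\[
|\Delta|\le C\psi,\qquad\E|\Delta|\le C/r,\qquad|\E\Delta|\le C\psi/r .
\]
Then $\log(1+\Delta)$ is negligible too. In a sequence of steps $r$ decreases by one each time, so the conditional means and variances add up to $O(\psi\log n)$. By Freedman's martingale inequality \cite{Fr},
\begin{equation}\label{E:Freedman}
\text{w.o.p.\ all sums of $\Delta$ over consecutive steps are at most $m^{-1/8}$ in modulus.}
\end{equation}

In the next lemma, primes refer to a second state, with the same $\Pi$ and with $t'\ge cN$, which makes its step with the same $e$ and $x$. It may coincide with the first.

\begin{lemma}\label{L:Ito}
Let $Z$ be a $2n\times2n$ matrix determined by the past, with blocks $Z_{ij}$, and let $\hat Z=\Sigma^{1/2}Z\Sigma^{1/2}$.
\begin{enumerate}
\item If $\|\hat Z\|_1\le C$, then $\tr TZ$ is negligible.
\item If $\|\hat Z\|_2\le C$ and $Z$ has rank at most $N$, then $z=\tr Z_{22}$ is $O(N^{-1/2})$ and, up to a negligible term,
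\[
\tr(T'ZTZ^*)=\E[hh']\,|z|^2+\frac2N\Re\big(\bar z\tr\Pi Z_{11}\big)+O\Big(\frac{|z|\sqrt m}{r}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:Ito}]
Write $W=\Sigma^{1/2}\hat W$, where $\hat W$ is $W$ with its lower block row divided by $\sqrt t$. Then $\E\hat W\hat W^*\le(C/r)I$.

(1) Factor $\hat Z=Q_1Q_2^*$ with $\|Q_i\|_2\le C$, so that $\tr TZ=\tr\big((\hat W^*Q_2)^*\mathsf T\,\hat W^*Q_1\big)$. The first row of $\hat W^*Q_i$ is $O(1)$, and the rest has Hilbert--Schmidt norm $O(\psi)$. As $\mathsf T_{11}=O(\psi)$, we get $|\tr TZ|\le C\psi$. The two other conditions follow from $\E\|\hat W^*Q_i\|_2^2\le C/r$ and $\E[W\mathsf T_0W^*]=0$. The exceptional event changes the latter expectation by $O(n^{-D})$ in the trace, by the Cauchy--Schwarz inequality.

(2) We have $\|Z_{22}\|_2\le C/N$, so the rank assumption bounds $z$. Put $\hat e=\binom e0$ and
\[
\omega=N^{-1/2}+|\hat Z\hat e|+|\hat Z^*\hat e| .
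\]
Then $\omega\le C$ and $\E\omega^2\le C/r$, so every term $O(\psi\omega^2)$ is negligible. Applying \eqref{E:conc} block by block, we find
\begin{equation}\label{E:WZW}
\big\|W^*ZW-\operatorname{diag}(e^*Z_{11}e,\,z,\,0)\big\|_2\le C\psi\omega,\qquad|e^*Z_{11}e|\le\omega .
\end{equation}
Therefore
\[
\tr(T'ZTZ^*)=hh'|z|^2+2\Re(\bar z\,e^*Z_{11}e)+O(\psi\omega^2).
\]
The explicit part is $O(N^{-1/2}\omega)$, so it differs from its mean by a negligible term. Finally, $e$ ranges over all but $m$ vectors of an orthonormal basis of the range of $\Pi$, and $\|\Pi Z_{11}\Pi\|_2\le C$. Hence $\E[e^*Z_{11}e]=N^{-1}\tr\Pi Z_{11}+O(\sqrt m/r)$.
\end{proof}

\subsection{Conserved quantities}

\begin{proposition}\label{P:flow}
Let $(M,\Pi)$ be a state of rank $N_0$, with $m=o(N_0)$, and let $f_1,\dots,f_{N_0}$ be an orthonormal basis of the range of $\Pi$. Suppose that
\[
t\ge cN_0,\qquad\sum_{j\le m}f_j^*Hf_j\ge cm,\qquad\kappa\le C .
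\]
Perform steps with $e=f_j$, $j>m$, in a uniformly random order, with independent identically distributed vectors $x$. Fix $y\in\mathbb C^n$. Then w.o.p.\ every pair obtained is a state with $t\ge c'N$, the numbers $y^*Gy$ and $y^*Hy$ stay within a factor $2$ of their initial values, and $\kappa$ stays within $m^{-1/8}$ of its initial value.
\end{proposition}

The order is only a device for the proof, since the final state does not depend on it.

\begin{proof}[Proof of Proposition~\ref{P:flow}]
Stop when $t<c'N$, or $\kappa>C+1$, or an exceptional event occurs. We estimate the increments up to that time. The estimates show that w.o.p.\ we do not stop before rank $m$.

We have $G^+=G+\ba^*T\ba$ and $H^+=H-\bb^*T\bb$. By \eqref{E:Ward} and Lemma~\ref{L:Ito}(1), the relative increments of $y^*Gy$ and $y^*Hy$ are negligible, and a zero value stays zero. So \eqref{E:Freedman} gives the claim about $y$. Apply it to each $f_j$. Then $t=\tr\Pi H$ is at least half the sum of the initial values $f_j^*Hf_j$ over the remaining indices. By Hoeffding's inequality for sampling without replacement, w.o.p.\ this sum is at least $cm+cr/2-\sqrt r\log n\ge2c'N$.

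For $\sigma\in\mathbb C$, put $H_\sigma=H+\sigma F+\bar\sigma F^*-|\sigma|^2G$, $\bb_\sigma=\bb+\sigma\ba$ and $Z=\ba\bb_\sigma^*$. In every state,
\begin{equation}\label{E:kappa}
\kappa=\tr GH_\sigma+|\tr Z_{22}|^2/\tr G^2 .
\end{equation}
Before a step, choose $\bar\sigma=\tr GF/\tr G^2$, so that $\tr Z_{22}=0$. By \eqref{E:GF}, $|\sigma|^2\le CN$. With this $\sigma$ fixed, the increment of $\tr GH_\sigma$ is
\[
\tr(T\ba H_\sigma\ba^*)-\tr(T\bb_\sigma G\bb_\sigma^*)-\tr(TZTZ^*).
\]
By \eqref{E:Ward}, the norms required in Lemma~\ref{L:Ito} are controlled by
\[
\|G^{1/2}H_\sigma G^{1/2}\|_1\le\tr GH+2|\sigma|\,\|G^{1/2}F\|_2+|\sigma|^2\tr G^2\le C
\]
and by $\tr G(H+|\sigma|^2G)\le C$. So the three terms are negligible. Next,
\[
Z^+_{22}=(\iota^*-\ba^*W\mathsf TW^*)\,Z\,(\iota-W\mathsf TW^*\ba).
\]
The matrices $W^*Z\iota$ and $\iota^*ZW$ are the last block column and row in \eqref{E:WZW}, and $\|W^*\ba\|_2\le CN^{-1/2}$. Thus $|\tr Z_{22}^+|\le CN^{-1/2}\psi\omega$. After the step, the last term of \eqref{E:kappa} is therefore $O(\psi^2\omega^2)$. The increment of $\kappa$ is negligible, and \eqref{E:Freedman} finishes the proof.
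\end{proof}

\subsection{The kernels at two points}
Let $P(w)$ be the orthogonal projection onto $\ker J(X-w)$.

\begin{proposition}\label{P:kernels}
W.o.p., for all $|w|,|w'|\le(1-\delta/2)\sqrt n$, the projection $P(w)$ has rank $m$ and
\begin{gather}
\max_lP(w)_{ll}\le Cm/n,\qquad\|\partial_wP(w)\|_2\le C,\label{E:deloc}\\
\|P(w)P(w')\|\le m^C|w-w'|^{-c},\label{E:overlap}\\
\|(I-P(w))P(w')\|\ge m^{-C}\min(1,|w-w'|)\quad\text{if }|w-w'|\ge1/n .\label{E:angle}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P:kernels}]
First fix $w$. The pair $(-wJ,I)$ is a state with $t\asymp n$, $G\asymp I/n$ and $cI\le H\le I$. Apply Proposition~\ref{P:flow}, adding the first $n-m$ rows of $X$. The final state is $(J(X-w),I-J)$, for which $D=0$, $t=m$ and $G=P(w)/m$. Since $\partial_wP=\dot UU^*$, the proposition and \eqref{E:geom} give \eqref{E:deloc}. They also give $\tr H\le2n$, so the nonzero singular values of $J(X-w)$ are at least $n^{-1/2}$. All quantities in the statement are then Lipschitz near $w$, with a polynomial constant. It is therefore enough to work on a polynomially fine net, and we may fix $w\ne w'$.

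Run the two states together. The difference $E=M'-M$ does not change. Put
\[
u=\tr(G'E^*HE),\qquad v=\tr GG',\qquad\gamma=\tr(G'E^*F).
\]
Initially $u\asymp|w-w'|^2$. At the end, $u=\tr P(w')(I-P(w))$ and $v=m^{-2}\tr P(w)P(w')$. By \eqref{E:id}, at all times
\[
\sqrt u\le\|H^{1/2}\Pi M'G'^{1/2}\|_2+\|H^{1/2}MG'^{1/2}\|_2\le2\sqrt N,\qquad v\le1/t .
\]
The parts of the relative increments of $u$ and $v$ that are linear in $T$ or $T'$ are negligible by Lemma~\ref{L:Ito}(1).

For $u$, the quadratic part is $-\tr(T'ZTZ^*)$ with $Z=\ba'E^*\bb^*$. Here $\|\hat Z\|_2^2\le Cu$ and
\[
\tr Z_{22}=-\gamma,\qquad\tr\Pi Z_{11}=\tr(G'E^*HM')=t\gamma+u .
\]
For $v$, it is $\tr(T'ZTZ^*)$ with $Z=\ba'\ba^*$. Here $\|\hat Z\|_2^2\le Cv$ and
\begin{equation}\label{E:v}
\tr Z_{22}=v,\qquad\tr\Pi Z_{11}=\tr(G'F^*M')=1-tv+\bar\gamma .
\end{equation}
Apply Lemma~\ref{L:Ito}(2) to $Z/\sqrt u$ and $Z/\sqrt v$ respectively, and use $\E[hh']\le t/r\le t/N+m/r$. With $\nu=t/N\ge c$, we obtain
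\begin{equation}\label{E:uv}
\log\frac{u^+}u\ge\nu\frac{|\gamma|^2}u+\frac2N\Re\gamma+\mathrm{err},\qquad
\log\frac{v^+}v\le-\nu v+\frac2N(1+\Re\gamma)+\mathrm{err}.
\end{equation}
Each error is a negligible term plus $O(r^{-1}\sqrt{m/N})$. W.o.p.\ the errors over any consecutive steps add up to $O(\log m)$.

Write $u_N$ for the value of $u$ at rank $N$. The main term in the first inequality is at least $-Cu/N^2$. We deduce that
\begin{equation}\label{E:ulow}
u_N\ge m^{-C}\min(u_n,N).
\end{equation}
Indeed, let $q=\min(u_n,N)$. If $u_N<q$, start from the last rank at which $u\ge q$. From then on $u\le2q$, and $\sum_{j>N}2q/j^2\le2$. Taking $N=m$ in \eqref{E:ulow} proves \eqref{E:angle}.

By \eqref{E:v} and $|\tr\Pi Z_{11}|\le C\sqrt{Nv}$, we have $|1+\gamma|\le C\sqrt{Nv}$. Hence $|\gamma|^2+Nv\ge c$. Subtracting the inequalities in \eqref{E:uv} cancels $\Re\gamma$. Up to errors of the same kind, the increment of $\log(u/(N^2v))$ is thus at least
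\[
\nu\big(|\gamma|^2/u+v\big)\ge c/N .
\]
Let $N_1=\lfloor|w-w'|^2/4\rfloor\le n$. If $N_1\le m$, then \eqref{E:overlap} is trivial. Otherwise $u/(N^2v)\ge m^{-C}$ at rank $N_1$, by \eqref{E:ulow}, and so $u/(m^2v)\ge m^{-C}N_1^{c}$ at rank $m$. As $u\le4m$ there, \eqref{E:overlap} follows.
\end{proof}

\subsection{The reduced matrix}
We work on the event of Proposition~\ref{P:kernels}. Let $U_w(0)$ be an orthonormal basis of $\ker J(X-w)$. By \eqref{E:deloc}, for $|\zeta|\le c$ there is a unique basis $U_w(\zeta)$ of $\ker J(X-w-\zeta)$ with $U_w(0)^*U_w(\zeta)=I$. It is holomorphic, its singular values lie in $[1,2]$, and its rows are $O(\sqrt{m/n})$. Let $\Xi$ and $I_\circ$ be the last $m$ rows of $X$ and of $I$. Define
\[
B_w(\zeta)=\Xi\,U_w(\zeta)+D_w(\zeta),\qquad D_w(\zeta)=-(w+\zeta)I_\circ U_w(\zeta).
\]
Completing $U_w(\zeta)$ by a basis of the orthogonal complement of $U_w(0)$ makes $X-w-\zeta$ block triangular. Hence the eigenvalues of $X-w$ in $|\zeta|\le c$ are the zeros of $\det B_w$, with multiplicities. We have $\|D_w(\zeta)\|_2\le Cm$. By \eqref{E:conc} on a net, w.o.p.\ $\|B_w\|\le m^2$ on a disc of constant radius. The same holds if $\Xi$ is replaced by a Gaussian matrix.

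\section{Two lemmas of comparison with Gaussian rows}\label{S:LLT}

Let $\xi'$ be an independent copy of $\xi$ and $K$ a large constant. For a vector $y$ with coordinates in $\K$, put
\[
\|y\|_\xi^2=\sum_l\E\Big[\big|e^{i\Re(y_l(\xi-\xi'))}-1\big|^2;\ |\xi|,|\xi'|\le K\Big].
\]
The function $\|\cdot\|_\xi$ satisfies the triangle inequality and $\|y\|_\xi\le2|y|$. If $K$ is large enough,
\begin{equation}\label{E:small}
\|y\|_\xi\ge c|y|\quad\text{whenever }\max_l|y_l|\le c .
\end{equation}
If $\boldsymbol\xi$ is a row of $X$, symmetrization gives
\begin{equation}\label{E:char}
|\E e^{i\Re(\boldsymbol\xi y)}|\le\exp(-c\|y\|_\xi^2).
\end{equation}
This stays true if the law of each entry is multiplied by a density which is at least $1/2$ on $\{|\xi|\le K\}$.

\subsection{Absence of arithmetic structure}

\begin{lemma}\label{L:arith}
Fix $d$ and $A$, and let $\Lambda\in\K^{d\times d}$ be deterministic with $\|\Lambda\|\le\sqrt n$. There is a constant $\rho>0$ such that the following holds w.o.p. If $Q\in\K^{n\times d}$ has singular values in $[1/2,2]$ and rows of norm at most $n^{-1/3}$, and if $JXQ=JQ\Lambda$, then
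\[
\|Q\theta\|_\xi\ge\rho\min(|\theta|,\sqrt n)\qquad\text{for all }\theta\in\K^d,\ |\theta|\le n^A .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:arith}]
Constants here do not depend on the small number $\rho$. We may assume $\|JX\|\le C\sqrt n$, which holds w.o.p. Suppose that $Q$ violates the conclusion, and let $\theta_0\ne0$ be a shortest vector with $\|Q\theta_0\|_\xi\le\rho\min(|\theta_0|,\sqrt n)$. By \eqref{E:small}, $|\theta_0|\ge n^{1/4}$. Round $\theta_0$ to a point $\theta$ of the integer lattice in $\K^d$, and put $s=\rho\min(1,\sqrt n/|\theta|)$.

Let $Q'$ differ from $Q$ by at most $s/\sqrt n$ in each entry. We claim that
\begin{equation}\label{E:class}
\|Q'\|\le3,\qquad\|Q'\theta\|_\xi\le Cs|\theta|,\qquad\sup_a\PP(|\boldsymbol\xi Q'-a|\le s)\le Cs^{\beta d},
\end{equation}
where $\boldsymbol\xi$ is an independent row, and that
\begin{equation}\label{E:near}
\|J(XQ'-Q'\Lambda)\|_2\le Cs\sqrt n .
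\end{equation}
Only the small ball bound needs an argument. By Esseen's inequality and \eqref{E:char}, its left side is at most
\[
Cs^{\beta d}\int_{|\vartheta|\le1/s}\exp(-c\|Q'\vartheta\|_\xi^2)\,\mathrm d\vartheta .
\]
The region $|\vartheta|\le n^{1/4}$ contributes $O(1)$ to the integral, by \eqref{E:small}. On the rest, $|\vartheta|\le1/s<|\theta_0|$, so minimality gives $\|Q'\vartheta\|_\xi\ge\rho n^{1/4}-C$, and the contribution is $o(1)$.

Now fix $\theta$, and let $\mathcal Q$ be the deterministic set of all $Q'$ satisfying \eqref{E:class}. For $Q'\in\mathcal Q$, covering $\K^d$ by balls of radius $s$ gives $\E\exp(-|\boldsymbol\xi Q'-a|^2/s^2)\le Cs^{\beta d}$. The rows being independent, \eqref{E:near} has probability at most $C^ns^{\beta d(n-m)}$.

We next bound the volume of $\mathcal Q$. Let $g$ be a standard Gaussian in $\K$ and $b=|\theta|/\sqrt n$. For $z\in\K$ with $c\le|z|\le2K$,
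\[
\PP\big(|e^{ib\Re(gz)}-1|\le C\rho\min(b,1)\big)\le C'\rho .
\]
Taking $z=\xi-\xi'$, Markov's inequality and Fubini's theorem give $\PP(\|bg\|_\xi\le C\rho\min(b,1))\le C'\rho$. For $Q'\in\mathcal Q$, at least half of the coordinates $y_l$ of $Q'\theta$ satisfy $\|y_l\|_\xi\le C\rho\min(b,1)$. On the ball of radius $3$ in $\K^n$, Lebesgue measure is at most $(C/\sqrt n)^{\beta n}$ times the law of a standard Gaussian vector divided by $\sqrt n$. Using $Q'\theta/|\theta|$ as the first column after a rotation, we conclude that
\[
\operatorname{vol}\mathcal Q\le(C/\sqrt n)^{\beta dn}\rho^{n/2}.
\]

A violation produces a subset of $\mathcal Q$ of volume at least $(s/\sqrt n)^{\beta dn}$ on which \eqref{E:near} holds. By Markov's inequality this has probability at most $C^n\rho^{n/2}s^{-\beta dm}$. Since $s^{-\beta dm}=e^{o(n)}$, the bound is at most $e^{-n}$ for small $\rho$. There are polynomially many $\theta$.
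\end{proof}

\subsection{Comparison with a relative error}

\begin{lemma}\label{L:LLT}
Let $V\in\K^{n\times d}$ be deterministic, with $d=O(m)$ and $\|V\|=O(1)$. Let $\mathcal D$ be diagonal with entries in $[n^{-A},1]$, and put $|\theta|_V^2=|V\theta|^2+|\mathcal D\theta|^2$. Suppose that
\begin{enumerate}
\item[(a)] every coordinate of $V\theta$ is at most $m^{-8}|\theta|_V$ in modulus;
\item[(b)] $\|V\theta\|_\xi^2+|\mathcal D\theta|^2\ge m^3$ whenever $|\theta|_V\ge m^2$.
\end{enumerate}
Let $\Gamma,\Gamma'$ be independent standard Gaussian matrices over $\K$, independent of $\Xi$. Then, for every Borel set $\mathcal E\subset\K^{m\times d}$,
\[
\PP(\Xi V+\Gamma'\mathcal D\in\mathcal E)=\big(1+O(m^{-1})\big)\,\PP(\Gamma V+\Gamma'\mathcal D\in\mathcal E)+O(e^{-m}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:LLT}]
Let $S$ be one row of $\Xi V+\Gamma'\mathcal D$. Use real coordinates in which $S$ has identity covariance, and dual coordinates for $\theta$. The Euclidean norm of $\theta$ is then $|\theta|_V/\sqrt\beta$. Both $S$ and its Gaussian counterpart have norm larger than $m$ with probability at most $e^{-cm^2}$. It suffices to show that their densities have ratio $1+O(m^{-2})$ on the ball $|x|\le m$.

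With $\Phi(y)=\E e^{y\cdot S}$, the density of $S$ at $x$ is
\[
(2\pi)^{-\beta d}\int\Phi(x+i\theta)\,e^{-(x+i\theta)\cdot x}\,\mathrm d\theta .
\]
For $|\theta|_V\le m^2$, expand the logarithm of each factor of $\Phi$ to second order. By (a), the remainders add up to $O(m^{-8}m^6)$. The integrand is therefore $e^{-|x|^2/2-|\theta|^2/2}(1+O(m^{-2}))$, and this region gives the Gaussian density with the required accuracy.

For $|\theta|_V\ge m^2$, the ratio $\Phi(x+i\theta)/\Phi(x)$ is the characteristic function of $S$ after an exponential tilt, of size $O(m^{-7})$ for each entry. By \eqref{E:char} and (b), the integrand is at most
\[
2e^{-|x|^2/2}\exp\big(-cm^3-c|\mathcal D\theta|^2\big).
\]
Its integral is at most $e^{-|x|^2/2}e^{-cm^3}n^{O(m)}$, which can be absorbed in the error.
\end{proof}

\section{Calculations for Gaussian rows}\label{S:Gauss}

We prepare two elementary lemmas on small singular values.

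\begin{lemma}\label{L:ball}
Let $\Gamma$ be a standard Gaussian $m\times n$ matrix. Let $B=\Gamma U+D$ and $B'=\Gamma U'+D'$, where $U,U'\in\mathbb C^{n\times m}$ have orthonormal columns and $\|D\|,\|D'\|\le m^2$. Put $\tau=\|(I-UU^*)U'\|$. If $\Gamma$ is complex, then for $x,y>0$,
\begin{gather}
\PP(s_1(B)\le x)\le m^2x^2,\qquad\PP(s_1(B)\le x,\ s_2(B)\le y)\le m^Cx^2y^4,\label{E:ball1}\\
\PP(s_1(B)\le x,\ s_1(B')\le y)\le m^Cx^2(y/\tau)^{3/2}+e^{-m}.\label{E:ball2}
\end{gather}
If $\Gamma$ is real, $U'=\bar U$ and $D'=\bar D$, then
\begin{equation}\label{E:ball3}
\PP(s_1(B)\le y)\le m^Cy\,(y/\tau)^{1/2}+e^{-m}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:ball}]
If $s_1(B)\le x$, some row lies within $\sqrt m\,x$ of the span of the others. This gives the first bound, and the bound $m^Cx$ for real $\Gamma$. If also $s_2(B)\le y$, then by interlacing the other $m-1$ rows have a singular value at most $y$. One of them then lies within $\sqrt m\,y$ of the span of the remaining $m-2$, which has codimension at least two. This proves \eqref{E:ball1}.

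Let $f\in\mathbb R^m$ be an independent uniform unit vector. With probability at least $1/2$, it has scalar product at least $c/\sqrt m$ in modulus with the lowest left singular vectors of both $B$ and $B'$. Let $q,q'$ be unit null vectors of $(I-ff^*)B$ and $(I-ff^*)B'$. Up to a factor $2$, it suffices to bound, for fixed $f$, the probability that
\[
|f^*Bq|\le C\sqrt m\,x,\qquad|f^*B'q'|\le C\sqrt m\,y .
\]
The row $f^*\Gamma$ is independent of $q,q'$. Let $\sigma=|(I-UU^*)U'q'|$. For complex $\Gamma$, the conditional probability is at most $m^Cx^2\min(1,y/\sigma)^2$.

For real $\Gamma$, take $q'=\bar q$ and $x=y$. After a change of phase, $Uq=u_1+iu_2$ with orthogonal real vectors $|u_1|\ge|u_2|$. Then $|u_1|^2\ge1/2$ and $|u_2|\ge\sigma/2$, so the conditional probability is at most $m^Cy\min(1,y/\sigma)$.

We have $\sigma\ge\tau|a^*q'|$ for a deterministic unit vector $a$. We may assume $\|(I-ff^*)B'\|\le2m^2$. If $|a^*q'|\le s\le1/2$, the square compression of $B'$ from $a^\perp$ to $f^\perp$ has a singular value at most $4m^2s$. This has probability at most $m^Cs^2$ for complex $\Gamma$ and $m^Cs$ for real $\Gamma$. Integrating $\sigma^{-3/2}$ and $\sigma^{-1/2}$ respectively gives \eqref{E:ball2} and \eqref{E:ball3}.
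\end{proof}

\begin{lemma}\label{L:Schur}
Let $B(\zeta)$ be a holomorphic square matrix, bounded by $m^C$ on $|\zeta|\le m^{-C}$. Let $s_i=s_i(B(0))$, and let $\mathsf l,\mathsf r$ be left and right singular vectors for $s_1$. With a larger $C$, the following hold. A zero $\zeta$ of $\det B$ forces $s_1\le m^C|\zeta|$. If $s_2\ge y$, where $0<y\le1$, then on $|\zeta|\le m^{-C}y$ the zeros of $\det B$ are those of a holomorphic function
\[
s_1+\zeta\,\mathsf l^*\dot B(0)\mathsf r+O(m^C|\zeta|^2/y).
\]
Two zeros $\zeta_1,\zeta_2$ in this disc force $s_1\le m^C|\zeta_1\zeta_2|/y^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:Schur}]
The first claim follows from Cauchy's estimates. For the second, write $B(\zeta)$ in the singular bases of $B(0)$ and take the Schur complement of the block corresponding to $s_2,s_3,\dots$. The third is Jensen's inequality for this function.
\end{proof}

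\subsection{Probability calculation for one square}

\begin{proposition}\label{P:one}
Let $|w|\le(1-\delta)\sqrt n$ and $n^{-A}\le\eps\le m^{-C}$. W.o.p.\ the matrix $JX$ has the following property. If $\Xi$ is replaced by a standard complex Gaussian matrix $\Gamma$, the conditional probability that $\det B_w$ has a zero in $\eps\mathsf S$ is
\[
\frac{\eps^2}\pi\Big(1+O\big(m^{-1/80}+m^C\eps^{1/2}\big)\Big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P:one}]
The state $(-wI,I)$ has $t=n-|w|^2$, $G=I/n$, $H=tI/n$ and $F=-wI/n$, so that $\kappa=1$. By Proposition~\ref{P:flow}, w.o.p.\ $(JX-w,I-J)$ is a state with $t\ge cm$ and $|\kappa-1|\le m^{-1/8}$.

\emph{Rows with small mean.} Let $k=\lfloor m^{1/10}\rfloor$. Apply Proposition~\ref{P:kernels}, with $k$ in place of $m$, to the upper left corner of $X$ of size $n-m+k$. Extended by zeros, its kernel is a $k$-dimensional subspace of $\ker J(X-w)$ on which $|wI_\circ u|\le Ck|u|$. Hence, w.o.p., $s_k(D_w(0))\le Ck$.

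Let $f_1,\dots,f_m$ be the left singular vectors of $D_w(0)$ in increasing order, viewed in the range of $I-J$. In the state $(JX-w,I-J)$, by \eqref{E:id},
\[
1-f_j^*Hf_j=f_j^*MGM^*f_j\le Ck^2/m,\qquad j\le k .
\]
The rows $f_j^*\Gamma$ are again independent standard Gaussian rows. Add those with $j>k$, applying Proposition~\ref{P:flow} with $k$ in place of $m$. The vectors $M^*f_j$, $j\le k$, do not change. So w.o.p.\ the final state, of rank $k$, satisfies
\[
k-t=\tr MGM^*\le Ck^3/m,\qquad\|D\|_2\le Ck^{-3},\qquad\kappa=1+O(k^{-1/8}).
\]
By \eqref{E:GF} and \eqref{E:geom}, it follows that
\begin{equation}\label{E:one}
k\|\dot U\|_2^2+\|\dot D\|_2^2=k\big(1+O(k^{-1/8})\big).
\end{equation}

\emph{Reduction to size $k$.} W.o.p.\ each of the rows $f_j^*B_w(0)$, $j>k$, is at distance at least $1$ from the span of the other such rows, since this span has codimension greater than $k$. These rows therefore have least singular value at least $m^{-1/2}$. Consequently the basis $U(\zeta)$ of the final state is holomorphic and bounded on $|\zeta|\le m^{-C}$. There, the zeros of $\det B_w$ are those of the determinant of the $k\times k$ matrix
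\[
\tilde B(\zeta)=\tilde\Gamma U(\zeta)+(M-\zeta)U(\zeta),
\]
where $\tilde\Gamma$ consists of the $k$ unused rows and we use the basis $f_1,\dots,f_k$. W.o.p.\ $\|\tilde B\|\le m^C$.

The matrices $\tilde B(0)=\tilde\Gamma U+D$ and $Y=\tilde\Gamma\dot U+\dot D$ are independent, because $U^*\dot U=0$. The latter is the derivative of $\tilde B$ at $0$, and $\E\|Y\|_2^2$ is given by \eqref{E:one}. On the set $\|\tilde B(0)\|_2\le2k$, which has overwhelming probability, the density of $\tilde B(0)$ is $1+O(1/k)$ times the standard Gaussian density. In computing probabilities of events determined by $(\tilde B(0),Y)$, we may thus take $\tilde B(0)$ standard.

\emph{Conclusion.} Use Lemma~\ref{L:Schur} with $y=\eps^{1/2}$, and put $b=\mathsf l^*Y\mathsf r$. The event $\{s_1\le m^C\eps,\ s_2\le y\}$ has probability at most $m^C\eps^4$, by \eqref{E:ball1}. Outside it, Rouch\'e's theorem shows that there is a zero in $\eps\mathsf S$ exactly when $-s_1\in b\eps\mathsf S$, unless $-s_1$ is within $m^C\eps^{3/2}$ of the boundary of $b\eps\mathsf S$.

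For a standard complex Gaussian matrix, $ks_1^2$ is a standard exponential variable \cite{Ed}, and $\mathsf l,\mathsf r$ may be taken uniform, with $s_1,\mathsf l,\mathsf r$ independent. Hence $s_1\bar b/|b|$ is a complex Gaussian variable of variance $1/k$, independent of $|b|$. The boundary event has probability at most $m^C\eps^{5/2}$, and
\[
\PP(-s_1\in b\eps\mathsf S)=\frac k\pi\,\eps^2\,\E|b|^2+O(m^C\eps^4)=\frac{\eps^2}{\pi k}\,\E\|Y\|_2^2+O(m^C\eps^4).
\]
Now \eqref{E:one} gives the proposition.
\end{proof}

\section{Proof of Theorem~\ref{T:local}}\label{S:proof}

Take
\[
m=\lfloor n^\alpha\rfloor,\qquad\eta=m^{-L}.
\]
We first choose $L$ large compared with all the exponents $C$ above. We then choose $\alpha>0$ so small that $\eta^3\ge n^{-\delta/10}$, and that the right side of \eqref{E:overlap} is at most $\eta^3$ for $|w-w'|\ge n^\delta/2$. These choices do not depend on $p$ or $A$.

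\subsection{Comparison with independent Gaussian models}
Let $w_1,\dots,w_p$ and $\eps$ be as in Theorem~\ref{T:local}. For later use, add a point $w_0$ with $|w_0-w_1|\le2m$. Write $B_i=B_{w_i}$ and $U_i=U_{w_i}$. With independent standard complex Gaussian matrices $\Gamma_i,\Gamma_i'$, define
\[
\hat B_0=B_0(0)+\eta\Gamma_0,\qquad\hat B_i(\zeta)=B_i(0)+\eps\eta\Gamma_i+\zeta\big(\dot B_i(0)+\eta\Gamma_i'\big)\quad(i\ge1).
\]
Given $JX$, let $\mathbb Q$ be the law obtained when $\Xi$ is replaced by standard complex Gaussian matrices: a common one in $B_0$ and $B_1$, and an independent one in each of $B_2,\dots,B_p$. Under both laws, w.o.p.,
\begin{equation}\label{E:close}
\|\hat B_0-B_0(0)\|\le m\eta,\qquad\sup_{|\zeta|\le\eps}\|\hat B_i(\zeta)-B_i(\zeta)\|\le m\eps\eta .
\end{equation}

\begin{lemma}\label{L:compare}
W.o.p.\ $JX$ is such that, for every event $\mathcal E$ determined by $\hat B_0,\dots,\hat B_p$,
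\[
\PP(\mathcal E\mid JX)=\big(1+O(m^{-1})\big)\,\mathbb Q(\mathcal E)+O(e^{-m}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:compare}]
Let $V$ consist of the \emph{fine} blocks $U_i(0)$, $i\ge1$, on which we set $\mathcal D=\eps\eta$, and the \emph{coarse} blocks $\dot U_i(0)$, $i\ge1$, and $U_0(0)$, on which we set $\mathcal D=\eta$. In the real case, replace each block by $\sqrt2$ times its real and imaginary parts.

By Cauchy's estimates, the rows of $V$ are $O(\sqrt{m/n})$. By \eqref{E:overlap} and Cauchy's estimates, the products $Q^*Q'$ of blocks attached to different points are $O(\eta^3)$, except for the pair $w_0,w_1$. In the real case all products $Q^{\mathsf T}Q'$ are $O(\eta^3)$ as well, because $\overline{P(w)}=P(\bar w)$. In particular the fine columns are almost orthonormal, and so $|\theta|_V\ge c\eta|\theta|$. This gives condition (a) of Lemma~\ref{L:LLT}.

For (b), suppose $|\theta|_V\ge m^2$ and $|\mathcal D\theta|^2<m^3$. Then $|\theta|\le n^{A+1}$, and the coarse part of $\theta$ has norm at most $n^{1/10}$. If $|\theta|\le n^{1/4}$, then \eqref{E:small} gives $\|V\theta\|_\xi\ge cm^2$. Otherwise, the fine part of $V\theta$ equals $Q\vartheta$, where $|\vartheta|\asymp|\theta|$ and $Q$ consists of unit vectors $u_i\in\ker J(X-w_i)$. In the real case $Q$ consists instead of the vectors $\sqrt2\Re u_i$ and $\sqrt2\Im u_i$. We have $JXQ=JQ\Lambda$, where $\Lambda$ represents multiplication by $w_1,\dots,w_p$. Lemma~\ref{L:arith} gives
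\[
\|V\theta\|_\xi\ge c\rho n^{1/4}-Cn^{1/10}\ge m^{3/2}.
\]

By Lemma~\ref{L:LLT}, we may replace $\Xi$ by a single Gaussian matrix over $\K$. The covariance of a row is then at least $c\eta^2$, and differs by $O(\eta^3)$ from its covariance under $\mathbb Q$. On the balls used in the proof of Lemma~\ref{L:LLT}, the two Gaussian densities of the $m$ rows have ratio $1+O(m^3\eta)$.
\end{proof}

\subsection{Conclusion of the proof}
For $i\ge1$, let $\mathcal H_i$ be the event that $\det\hat B_i$ has a zero in $\eps\mathsf S$. Let $\mathcal F_i$ be the event that $s_1(\hat B_i(\zeta))\le2m\eps\eta$ somewhere on the boundary of $\eps\mathsf S$. Suppose that \eqref{E:close} holds and $\mathcal F_i$ does not. Then the segment from $\hat B_i$ to $B_i$ stays invertible on the boundary, so the two determinants have the same number of zeros in the square.

A net of $m^C/\eta$ boundary points, together with \eqref{E:close} and \eqref{E:ball1}, gives $\mathbb Q(\mathcal F_i)\le m^C\eta\eps^2$. By Proposition~\ref{P:one}, both $\mathcal H_i\setminus\mathcal F_i$ and $\mathcal H_i\cup\mathcal F_i$ have $\mathbb Q$-probability $(1+O(n^{-c}))\eps^2/\pi$.

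Up to an event of probability $O(n^{-D})$, with $D$ arbitrary, the event in Theorem~\ref{T:local} lies between $\bigcap_i(\mathcal H_i\setminus\mathcal F_i)$ and $\bigcap_i(\mathcal H_i\cup\mathcal F_i)$. Under $\mathbb Q$ the events with different $i$ are independent. Lemma~\ref{L:compare} now proves Theorem~\ref{T:local}.\qed

\section{Proof of Theorems~\ref{T:Poisson}, \ref{T:gaps} and \ref{T:white}}

\subsection{Two lemmas on exceptional eigenvalues}
Theorem~\ref{T:local} says nothing about close pairs or about the real axis. We rule these out on a thin annulus, with $m$ and $\eta$ as in Section~\ref{S:proof}.

\begin{lemma}\label{L:isolated}
In the setting of Theorem~\ref{T:local}, let $\mathcal C$ be a circle. Consider the event that every square contains an eigenvalue and that, besides one eigenvalue in the first square, there is another one, counted with multiplicity, within distance $m$ of $w_1$ and within distance $\eta$ of $\mathcal C$. Its probability is $O(\eps^{2p}/m)$.
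\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:isolated}]
Suppose first that the other eigenvalue is within $\eta^{1/6}$ of $w_1$. By Lemma~\ref{L:Schur} with $y=\eta^{1/24}$, the singular values of $B_1(0)$ satisfy
\[
\big(s_1\le m^C\eps\ \text{ and }\ s_2\le\eta^{1/24}\big)\qquad\text{or}\qquad s_1\le m^C\eps\eta^{1/12}.
\]
By \eqref{E:ball1}, this has $\mathbb Q$-probability at most $m^C\eps^2\eta^{1/6}$.

Cover the remaining positions by $O(m/\eta)$ discs of radius $2\eta$, whose centers $w_0$ satisfy $\eta^{1/6}/2\le|w_0-w_1|\le2m$. For one of these centers, $s_1(B_1(0))\le m^C\eps$ and $s_1(B_0(0))\le m^C\eta$. By \eqref{E:angle} and \eqref{E:ball2}, the sum of the corresponding $\mathbb Q$-probabilities is at most
\[
m^C\eta^{-1}\eps^2\big(\eta^{5/6}\big)^{3/2}=m^C\eps^2\eta^{1/4}.
\]

By \eqref{E:close}, all these conditions pass to the matrices $\hat B_i$ and back at the cost of constant factors in the thresholds. Intersect them with $\mathcal H_i\cup\mathcal F_i$, $i\ge2$, and apply Lemma~\ref{L:compare} for each center.
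\end{proof}

\begin{lemma}\label{L:axis}
In the real case, let $n^\delta\le R\le(1-\delta)\sqrt n$. With probability tending to one, no eigenvalue satisfies $\big||\lambda|-R\big|\le\eta$ and $|\Im\lambda|\le m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:axis}]
Such an eigenvalue, or its conjugate, lies within $3\eta$ of a point $w$ with $|w|=R$ and $\Im w=j\eta$, where $1\le j\le2m/\eta$. Then $s_1(B_w(0))\le m^C\eta$.

Apply Lemma~\ref{L:LLT} with $V=(\Re U_w(0),\Im U_w(0))$ and $\mathcal D=\eta I$. Its hypotheses follow from \eqref{E:deloc} and \eqref{E:small}. So we may replace $\Xi$ by a real Gaussian matrix. By \eqref{E:angle} for the pair $w,\bar w$, we have $\tau\ge m^{-C}\min(1,j\eta)$ in \eqref{E:ball3}. The total probability is at most
\[
m^C\sum_{j\le2m/\eta}\eta\Big(\frac{\eta}{\min(1,j\eta)}\Big)^{1/2}+o(1)\le m^C\eta^{1/2}+o(1).\qedhere
\]
\end{proof}

\subsection{Moment calculation}
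Let $R^{(1)},\dots,R^{(q)}$ be radii as in Theorem~\ref{T:Poisson}, let $1\le\mu\le n^{o(1)}$, and let $f_1,\dots,f_q$ be compactly supported functions of bounded variation. Put
\[
\phi(w)=\sum_if_i\big(R^{(i)}(|w|-R^{(i)})/\mu\big).
\]
This function is supported on $q$ annuli of width at most $n^{-\delta+o(1)}$ and area $O(\mu)$.

Put $\delta_1=\alpha/2$. Let $\alpha_1,m_1,\eta_1$ be the parameters of Section~\ref{S:proof} for $\delta_1$ in place of $\delta$. Tile the plane by squares of side $\eps=n^{-5}$, and keep the tiles meeting the annuli. In the real case, discard the tiles whose centers satisfy $\Im w<n^{\delta_1}$. By Lemma~\ref{L:axis}, with probability tending to one these contain no point of $\mathscr E_n$. Their area in the upper half-plane is $O(n^{-c})$.

Call an eigenvalue in a kept tile \emph{isolated} if no other eigenvalue in a kept tile, counted with multiplicity, lies within $m_1/2$ of it. By Lemma~\ref{L:isolated} with $p=1$, all these eigenvalues are isolated with probability $1-O(\mu/m_1)$. Let $I_\sigma$ be the indicator that the tile $\sigma$ contains an isolated eigenvalue.

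Let $\sigma_1,\dots,\sigma_p$ be distinct tiles. If their centers are $n^{\delta_1}$ apart, Theorem~\ref{T:local} and Lemma~\ref{L:isolated} give
\begin{equation}\label{E:factorial}
\E\prod_{i\le p}I_{\sigma_i}=\big(1+O(n^{-c})\big)(\eps^2/\pi)^p .
\end{equation}
In every case the left side is at most $2(\eps^2/\pi)^p$. Indeed, it vanishes unless the centers are $m_1/3$ apart, and then Theorem~\ref{T:local} applies with $\alpha_1/2$ in place of $\delta$. The tuples not covered by \eqref{E:factorial} have total weight $O(\mu^pn^{\delta_1-\delta})$.

Let $\phi_\sigma$ be the value of $\phi$ at the center of $\sigma$, and let $S_n=\sum_\sigma\phi_\sigma I_\sigma$. A circle of radius at most $\sqrt n$ meets $O(\sqrt n/\eps)$ tiles, so bounded variation gives
\[
\eps^2\sum_\sigma\operatorname{osc}_\sigma\phi=O(\eps\sqrt n).
\]
It follows that
\[
\sum_{\lambda\in\mathscr E_n}\phi(\lambda)-S_n\xrightarrow{\ \PP\ }0,
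\qquad
\frac{\eps^2}\pi\sum_\sigma\phi_\sigma^j=c_j+O(n^{-c}),\quad\text{where }c_j=\beta\mu\sum_i\int_{\mathbb R}f_i^j .
\]
Expand $S_n^p$ according to which tiles coincide. By \eqref{E:factorial},
\[
\E S_n^p=\sum_{\mathcal B}\prod_{b\in\mathcal B}c_{|b|}+O(n^{-c}),
\]
where $\mathcal B$ runs over the partitions of $\{1,\dots,p\}$. Since $|c_j|\le n^{o(1)}$, we conclude that
\begin{equation}\label{E:cumulants}
\text{for every fixed $j$, the $j$-th cumulant of $S_n$ is }c_j+o(1).
\end{equation}

\subsection{Proof of Theorem~\ref{T:Poisson} and Theorem~\ref{T:white}}
Take $\mu=1$. Then the $c_j$ are the cumulants of $\sum_i\sum_{x\in\mathcal P^{(i)}}f_i(x)$, where the $\mathcal P^{(i)}$ are independent copies of $\mathcal P_\beta$. This law is determined by its moments. So \eqref{E:cumulants} gives convergence in law for all compactly supported Lipschitz functions $f_i$, which proves Theorem~\ref{T:Poisson}.

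Next take $q=1$ and $\mu=R_n/a_n$. The mean of $(S_n-c_1)/\sqrt\mu$ tends to zero, its variance tends to $\beta\int f^2$, and its higher cumulants tend to zero. This proves Theorem~\ref{T:white}.\qed

\subsection{Proof of Theorem~\ref{T:gaps}}
Put $n_\beta=\beta n/2$. For $0<u<1$, let $\Phi_n(u)$ be the number of indices $i$ with $x_i\in[un_\beta,un_\beta+1)$ and $x_{i+1}-x_i>s$, the gap after the last point being infinite. Then $\Phi_n(u)\le1+1/s$.

By Theor'em~\ref{T:Poisson} at the radius $\sqrt{un}$, the points $x_i-un_\beta$ converge to a Poisson process of intensity one, with independent limits for distinct values of $u$. Hence $\E\Phi_n(u)\to e^{-s}$, and $\E[\Phi_n(u)\Phi_n(u')]\to e^{-2s}$ for $u\ne u'$. By dominated convergence,
\[
\int_0^1\Phi_n(u)\,\mathrm du\longrightarrow e^{-s}\quad\text{in }L^2 .
\]
Up to $O(1)$, the product of $n_\beta$ with this integral counts the gaps larger than $s$ which start in $[0,n_\beta]$. By the circular law, in probability, $\#\mathscr E_n=n_\beta+o(n)$ and only $o(n)$ of the $x_i$ exceed $n_\beta$. Theorem~\ref{T:gaps} follows.\qed

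\begin{question}
Does Theorem~\ref{T:white} hold in the whole range $1\ll a_n\ll R_n$, as it does for the infinite Ginibre ensemble in \cite{BGL}?
\end{question}

\begin{thebibliography}{99}
\bibitem{BS} Z. Bai, J. W. Silverstein, {\it Spectral analysis of large dimensional random matrices}. Second edition, Springer, 2010.

\bibitem{BGL} A. I. Bufetov, D. Garc\'ia-Zelada, Z. Lin, {\it Fluctuations of the process of moduli for the Ginibre and hyperbolic ensembles}. arXiv preprint (Feb 2022).

\bibitem{CEK} G. Cipolloni, L. Erd\H os, O. Kolupaiev, {\it The eigenvalues of i.i.d.\ matrices are hyperuniform}. arXiv:2602.17628.

\bibitem{CES} G. Cipolloni, L. Erd\H os, D. Schr\"oder, {\it Mesoscopic central limit theorem for non-Hermitian random matrices}. Probab. Theory Related Fields 188 (2024).

\bibitem{CEX1} G. Cipolloni, L. Erd\H os, Y. Xu, {\it Universality of extremal eigenvalues of large random matrices}. arXiv:2312.08325.

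\bibitem{CEX2} G. Cipolloni, L. Erd\H os, Y. Xu, {\it Optimal decay of eigenvector overlap for non-Hermitian random matrices}. arXiv:2411.16572.

\bibitem{CNYZ} N. A. Cook, H. H. Nguyen, O. Yakir, O. Zeitouni, {\it Universality of Poisson limits for moduli of roots of Kac polynomials}. Int. Math. Res. Not. (2023).

\bibitem{DY} S. Dubova, K. Yang, {\it Bulk universality for complex eigenvalues of real non-symmetric random matrices with i.i.d.\ entries}. arXiv:2402.10197.

\bibitem{Ed} A. Edelman, {\it Eigenvalues and condition numbers of random matrices}. SIAM J. Matrix Anal. Appl. 9 (1988), 543--560.

\bibitem{Fr} D. A. Freedman, {\it On tail probabilities for martingales}. Ann. Probab. 3 (1975), 100--118.

\bibitem{Ko} E. Kostlan, {\it On the spectra of Gaussian matrices}. Linear Algebra Appl. 162/164 (1992), 385--388.

\bibitem{MO} A. Maltsev, M. Osman, {\it Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries}. arXiv:2310.11429.

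\bibitem{MS} M. Michelen, J. Sahasrabudhe, {\it Random polynomials: the closest roots to the unit circle}. arXiv:2010.10869.

\bibitem{Os1} M. Osman, {\it Bulk universality for real matrices with independent and identically distributed entries}. arXiv:2402.04071.

\bibitem{Os2} M. Osman, {\it Bulk universality for sparse complex non-Hermitian random matrices}. arXiv:2508.03631.

\bibitem{PL} {\it Perimeter law for eigenvalues of complex i.i.d.\ matrices}. arXiv:2612.33225.

\bibitem{RV1} M. Rudelson, R. Vershynin, {\it The Littlewood--Offord problem and invertibility of random matrices}. Adv. Math. 218 (2008), 600--633.

\bibitem{RV2} M. Rudelson, R. Vershynin, {\it Delocalization of eigenvectors of random matrices with independent entries}. Duke Math. J. 164 (2015), 2507--2538.

\bibitem{SSS} A. Sah, J. Sahasrabudhe, M. Sawhney, {\it On the Spielman--Teng conjecture}. arXiv:2405.20308.

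\bibitem{SW} P. von Soosten, S. Warzel, {\it Random characteristics for Wigner matrices}. Electron. Commun. Probab. 24 (2019).

\bibitem{TVs} T. Tao, V. Vu, {\it Random matrices: the distribution of the smallest singular values}. Geom. Funct. Anal. 20 (2010), 260--297.

\bibitem{TVc} T. Tao, V. Vu, {\it Random matrices: universality of ESDs and the circular law}. With an appendix by M. Krishnapur. Ann. Probab. 38 (2010), 2023--2065.

\bibitem{TVu} T. Tao, V. Vu, {\it Random matrices: universality of local spectral statistics of non-Hermitian matrices}. Ann. Probab. 43 (2015), 782--874.
\end{thebibliography}

\end{document}
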